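# Heteroskedasticity testing with an arbitrary variance profile: the role of the noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with an $\alpha$-Hölder mean and an arbitrary variance profile, Kotekal and Kundu showed that heteroskedasticity can be tested at the squared separation rate $n^{-1/2}+n^{-4\alpha}$ if the noise is Gaussian, and cannot be tested if its distribution is unknown. This article asks what happens for other known noise distributions, with variances bounded away from zero. The answer is governed by an index $r\in\{2,3,\dots,\infty\}$ defined through linear identities for the characteristic function. The rate $n^{-1/2}+n^{-r\alpha}$ is achievable for every noise distribution with finite variance. Under a Fisher information type condition, and for a sufficiently wide range of variances, $n^{-1/2}$ is achievable if and only if $\alpha\ge 1/(2r)$.

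Gaussian noise is neither the hardest nor the easiest case. The sharp rate is $n^{-1/2}+n^{-2\alpha}$ for uniform and Student noise, and it is $n^{-1/2}$ for Laplace and logistic noise however small $\alpha$ is. Every integer $r\ge2$ occurs in a sharp rate. When $r=2$, a sign decides whether adaptation to $\alpha$ is possible: it costs nothing for Student noise and is impossible for uniform noise.

## 1 Introduction

Suppose we observe
$$Y_i=f(x_i)+V_i^{1/2}\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$
The $\xi_i$ are independent copies of a variable $\xi$ whose distribution is known and has mean zero and variance one. The unknown mean belongs to
$$\mathcal H_\alpha=\{f:[0,1]\to[-M,M]:\ |f(x)-f(y)|\le M|x-y|^\alpha\text{ for all }x,y\},\qquad 0<\alpha<1.$$
The unknown variance profile $V$ is any vector in $[\kappa^{-1},\kappa]^n$, where $\kappa>1$ is fixed. With $\bar V$ the average of the $V_i$, put $\operatorname{het}(V)=\frac1n\sum_i(V_i-\bar V)^2$. The problem is to test
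$$H_0:\ \operatorname{het}(V)=0,\ f\in\mathcal H_\alpha\qquad\text{against}\qquad H_1:\ \operatorname{het}(V)\ge\varepsilon^2,\ f\in\mathcal H_\alpha. \tag{2}$$

Since $V$ has no smoothness, local averaging cannot reveal it. A test has to notice that the data look like a scale mixture of $\xi$ rather than a multiple of $\xi$. A rough mean interferes because it acts like a location mixture at scale $n^{-\alpha}$. How well location mixing can conceal scale mixing is a property of the noise. We therefore ask: *for a given noise distribution, how smooth must the mean be to have no effect on the testing rate, and what is the rate when it is rougher?*

Let $\mathcal R(\varepsilon)$ be the infimum, over all tests, of the sum of the worst-case Type I and Type II errors in (2).

**Definition 1.** We write $\varepsilon_*^2\lesssim a_n$ if for each $\eta\in(0,1)$ there is $C$ such that $\mathcal R(C\sqrt{a_n})\le\eta$ for all large $n$. We write $\varepsilon_*^2\gtrsim a_n$ if for each $\eta$ there is $c>0$ such that $\mathcal R(c\sqrt{a_n})\ge1-\eta$ for all large $n$. If both hold, we write $\varepsilon_*^2\asymp a_n$ and call $a_n$ the minimax rate.

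### 1.1 Related work

Kotekal and Kundu [8] introduced problem (2), with variances in $[0,M]$. They obtained the rate $n^{-1/2}+n^{-4\alpha}$ for Gaussian noise, using a statistic built on the Gaussian fourth moment. They also proved that adaptation to $\alpha$ is then impossible, and that no test is consistent if only moment bounds on the noise are known. Their term $n^{-4\alpha}$ goes back to the moment matching argument of Wang, Brown, Cai and Levine [13]. We know of no minimax result for (2) under another known noise distribution. Other nonparametric tests, from Dette and Munk [4] to Feng and Song [5], concern smooth variance functions or fixed directions of departure.

Linear identities among the parameter derivatives of a kernel are known to govern rates in finite mixtures [2, 6]. Chen, Li and Liu [3] observed that the first two location and scale derivatives are linearly dependent for the Student kernel but not for the logistic kernel. They used the signs in this dependence to find the null limit of a two-component homogeneity test. Le, Bariletto, Rinaldo and Ho [9] showed that differential and difference-differential identities, including those of the Gaussian and Student kernels, make infinite mixtures unidentifiable.

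The last result is the closest to our lower bound. It perturbs a mixing density that is bounded below on a ball, so the sign of the perturbation does not matter. In (2) the null mixing measure lives on a line, and the perturbation must be nonnegative off that line. This constraint singles out the identities that involve the generator of a Lévy process. We also prove a converse: in the absence of such an identity, a good test exists.

Our test uses moment functions that are orthogonal to a nuisance parameter to high order, as in Mackey, Syrgkanis and Zadik [10] and Jin, Mackey and Syrgkanis [7]. In their treatment effect problem, Gaussian noise is the obstruction to higher orthogonality. Here there are infinitely many obstructions, and some are worse than the Gaussian. The correction of a pilot estimator by products of independent observations follows the idea of higher-order influence functions [12].

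### 1.2 Main contributions

We attach an index $r$ to every noise distribution and show that it determines the smoothness threshold $\alpha=1/(2r)$ (Theorem 3.1). Table 1 lists some of the resulting sharp rates.

| Noise | Index $r$ | Minimax rate $\varepsilon_*^2$ |
|---|---|---|
| Uniform; Student $t_m$, $m>2$ | $2$ | $n^{-1/2}+n^{-2\alpha}$ |
| Gaussian (due to [8]) | $4$ | $n^{-1/2}+n^{-4\alpha}$ |
| The law in Proposition 2.1(v) | any $d\ge3$ | $n^{-1/2}+n^{-d\alpha}$ |
| Laplace; logistic | $\infty$ | $n^{-1/2}$ |

*Table 1. The third row holds for $\kappa>4$, and the others for every $\kappa>1$.*

When $\kappa$ is close to one, we obtain the sharp rate for every noise distribution satisfying two regularity conditions. When $\kappa$ is large, we obtain the sharp threshold under the first condition alone. The sharp rate below the threshold then needs the second condition and a condition on the identity that defines $r$. Section 4 settles adaptation for all distributions of index two.

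### Notation

Implicit constants may depend on $\alpha,M,\kappa$ and the noise distribution, and $n$ is always sufficiently large. We write $\varphi(t)=\mathbb Ee^{it\xi}$ and $\theta=t\,\frac{d}{dt}$. The coefficients of a polynomial $P$ are $P_j$, and $\deg 0=0$. The point mass at $x$ is $\delta_x$, and $n^{-\infty}=0$. The variable $Z$ has density $\frac12e^{-|z|}$ and is independent of everything else. Integration by parts gives
$$H(0)=\mathbb E\big[H(\lambda Z)-\lambda^2H''(\lambda Z)\big]. \tag{3}$$

## 2 The index of a noise distribution

Since $\xi$ has finite variance, $\varphi$ is twice continuously differentiable. For $v\in\mathbb R$ define
$$D_v(t)=\int_0^1(1-y)(\theta^2\varphi)(e^{yv}t)\,dy=\frac{\varphi(e^vt)-\varphi(t)-v\,\theta\varphi(t)}{v^2},$$
where the last expression is read as $\frac12\theta^2\varphi(t)$ at $v=0$.

**Definition 2.** A *relation* consists of a compactly supported probability measure $\nu$ on $\mathbb R$ and real polynomials $P,Q$ such that
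$$\int D_v(t)\,\nu(dv)=P(it)\varphi(t)+Q(it)\,\theta\varphi(t)\qquad\text{for all }t\in\mathbb R. \tag{4}$$
Its *weight* is $\max(\deg P,\,2\deg Q)$. It is *tame* if $\nu(\{0\})>0$ or $Q$ is constant. The *index* $r$ is the least weight of a relation. The *local index* $r_0\ge r$ is the least weight of a relation with $\nu=\delta_0$. An empty minimum is $\infty$.

A relation is an equation linking location $\mu$ and log-scale $u$. Let $F(\mu,u)=\mathbb Eg(\mu+e^u\xi)$ and
$$\Lambda H(u)=\int\frac{H(u+v)-H(u)-vH'(u)}{v^2}\,\nu(dv)-Q_0H'(u).$$
The operator $\Lambda$ generates a Lévy process with bounded jumps and variance one per unit time. Setting $t=0$ in (4) gives $P_0=0$. Evaluating (4) at $e^ut$ gives, with $\Lambda$ acting on $u$,
$$\Lambda F=\sum_{j\ge1}e^{ju}\big(P_j\,\partial_\mu^jF+Q_j\,\partial_\mu^j\partial_uF\big) \tag{5}$$
for $g(y)=e^{ity}$. By linearity and Fourier inversion, (5) holds for trigonometric sums $g$ and for $g\in C_c^\infty$.

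The weight has a heuristic explanation. Fluctuations of the log-scale with variance $\varepsilon^2$ change $F$ by about $\varepsilon^2\Lambda F$. Fluctuations of the mean of size $h$ can supply $\partial_\mu^jF$ with a coefficient up to $h^j$. If they are correlated with the scale, they can supply $\partial_\mu^j\partial_uF$ with a coefficient up to $\varepsilon h^j$. The two effects can therefore cancel when $\varepsilon^2\lesssim h^{\deg P}$ and $\varepsilon\lesssim h^{\deg Q}$.

The following conditions are used only for lower bounds.

**Definition 3.** The noise is *regular* if there is a function $S$ with $\mathbb ES(\xi)^2<\infty$ such that
$$\mathbb E[\xi g'(\xi)+\xi^2g''(\xi)]=\mathbb E[g(\xi)S(\xi)]\qquad\text{for all }g\in C_c^\infty.$$
It is *smooth* if it has a density with integrable derivatives of all orders.

For a sufficiently differentiable density $p$, the function $S=(x(xp)')'/p$ is the second-order score for log-scale. Gaussian, Student and logistic noise are regular and smooth, and Laplace noise is regular.

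**Proposition 2.1.**

(i) Every noise distribution has $r\ge2$. A relation of weight two has constant $Q$ and $P(z)=P_2z^2$ with $P_2\ne0$.

(ii) Student $t_m$ noise with $m>2$ has $r=r_0=2$ and $P_2<0$. Uniform noise has $r=r_0=2$ and $P_2>0$.

(iii) Gaussian noise has $r=r_0=4$. Laplace and logistic noise have $r=\infty$.

(iv) Finitely supported noise with at least three atoms has $r=\infty$. The laws of finite index form a meager subset of the standardized laws in the Wasserstein metric $W_2$.

(v) Let $d\ge3$ be an integer. Let $\zeta_0,\zeta_1,\dots$ be independent copies of $E_0-\frac1{d-1}\sum_{j=1}^{d-1}E_j$, where the $E_j$ are independent standard exponentials. After standardization, $\sum_{k\ge0}2^{-k}\zeta_k$ is regular and smooth and has index $d$. The index is attained by a tame relation with $\nu=\delta_{-\log2}$.

The proof is in Appendix A.

## 3 Minimax rates

If $r<\infty$, fix a relation of weight $r$, tame if possible, and put $\kappa_0=\exp(2\max_{v\in\operatorname{supp}\nu}|v|)$. If $r=\infty$, put $\kappa_0=1$.

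**Theorem 3.1.** Let $0<\alpha<1$.

(i) For every noise distribution and every $\kappa>1$, we have $\varepsilon_*^2\lesssim n^{-1/2}+n^{-r\alpha}$.

(ii) Suppose the noise is regular and $\kappa>\kappa_0$. Then
$$\varepsilon_*^2\asymp n^{-1/2}\quad\text{if and only if}\quad\alpha\ge\frac1{2r}.$$
For $\alpha<1/(2r)$ we have $\varepsilon_*^2\gtrsim n^{-1/4-r\alpha/2}(\log n)^{-r/2}$.

(iii) If, in addition, the noise is smooth and has a tame relation of weight $r$, then $\varepsilon_*^2\asymp n^{-1/2}+n^{-r\alpha}$.

(iv) For every regular and smooth noise distribution there is $\kappa_1>1$, depending on the noise and on $\alpha$, such that $\varepsilon_*^2\asymp n^{-1/2}+n^{-r_0\alpha}$ whenever $1<\kappa\le\kappa_1$.

### 3.1 Methodology

We first find a function whose expectation grows quadratically with an error in scale and is insensitive to small errors in location. Given $g$, write
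$$F_k(u)=\partial_\mu^kF(0,u)=\mathbb Eg^{(k)}(e^u\xi).$$

**Proposition 3.2.** Let $\rho$ be an integer with $2\le\rho\le r$, and let $A>0$. There is a finite sum $g(y)=\operatorname{Re}\sum_lc_le^{it_ly}$ such that
$$F_k(0)=0\ \ (0\le k<\rho),\qquad F_k'(0)=0\ \ (0\le 2k<\rho),\qquad F_0(u)\ge u^2\ \ (|u|\le A). \tag{6}$$
If only $2\le\rho\le r_0$, the same holds for some $A>0$.

*Proof.* Regard the functions $\mathbb R\to\mathbb C$ as a real locally convex space under pointwise convergence. Let $\mathcal N$ be the real span of $(it)^k\varphi$ for $k<\rho$ and of $(it)^k\theta\varphi$ for $2k<\rho$. It is finite-dimensional, hence closed. Let $\mathcal K$ consist of the functions $\int D_v\,\nu(dv)$, where $\nu$ is a probability measure on $[-A,A]$. It is convex, and it is compact as a continuous image of a weakly compact set.

Since $\rho\le r$, the two sets are disjoint. The Hahn–Banach theorem gives a continuous linear functional $\ell$ that vanishes on $\mathcal N$ and is at least one on $\mathcal K$. Every continuous linear functional on this space has the form $\ell(\psi)=\operatorname{Re}\sum_lc_l\psi(t_l)$ with a finite sum. For the corresponding $g$,
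$$F_k(0)=\ell((it)^k\varphi),\qquad F_k'(0)=\ell((it)^k\theta\varphi),\qquad F_0(u)=u^2\ell(D_u),$$
which gives (6).

If $\rho\le r_0$, then $D_0\notin\mathcal N$. Choose $\ell$ vanishing on $\mathcal N$ with $\ell(D_0)=2$, and use the continuity of $v\mapsto\ell(D_v)$. ∎

Fix $g$ satisfying (6) with $A\ge\log\kappa$, and fix an integer $K\ge4/\alpha$. Divide the odd indices into consecutive blocks of size $K+1$, and do the same for the even indices. At most $2K$ indices are left over. They are omitted from the sums defining $T$ and $\hat T$ below. Let $N_i$ be the set of the $K$ other indices in the block of $i$.

For $z\in\mathbb R^K$, let $\mathsf e_k(z)$ be the average of all products of $k$ distinct coordinates, with $\mathsf e_0=1$. For a candidate standard deviation $s\in I=[\kappa^{-1/2},\kappa^{1/2}]$, put
$$u_i=\log\frac{V_i^{1/2}}s,\qquad d_i=\Big(\frac{f(x_i)-f(x_l)}s\Big)_{l\in N_i},\qquad T(s)=\frac1n\sum_i\sum_{k=0}^K\frac{F_k(u_i)}{k!}\,\mathsf e_k(d_i).$$
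The function $T$ is our proxy for the heteroskedasticity.

**Proposition 3.3.** For $f\in\mathcal H_\alpha$ and $V\in[\kappa^{-1},\kappa]^n$,
$$\min_{s\in I}T(s)\ge c\operatorname{het}(V)-C(n^{-\rho\alpha}+n^{-1}).$$
If $V_i=\sigma^2$ for all $i$, then $|T(\sigma)|\le Cn^{-\rho\alpha}$.

*Proof.* Let $h=n^{-\alpha}$, so that $|\mathsf e_k(d_i)|\lesssim h^k$. Each $F_k$ is twice continuously differentiable. By (6), on $[-A,A]$ we have $|F_k(u)|\lesssim u^2$ for $2k<\rho$ and $|F_k(u)|\lesssim|u|$ for $k<\rho$. Therefore
$$\Big|\sum_{k=1}^K\frac{F_k(u_i)}{k!}\mathsf e_k(d_i)\Big|\le C\big(hu_i^2+h^{\rho/2}|u_i|+h^\rho\big)\le\tfrac12u_i^2+C'h^\rho.$$
The second claim follows on taking $u_i=0$. For the first, use $F_0(u_i)\ge u_i^2$, the bound $|u_i|\ge|V_i-s^2|/(2\kappa)$, and $\frac1n\sum_{i=1}^n(V_i-s^2)^2\ge\operatorname{het}(V)$. The omitted indices cost $O(1/n)$. ∎

### 3.2 Upper bound

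Let $m=\lfloor n^{1/4}\rfloor$. Take the $m^2$ indices nearest to $i$ that have the opposite parity, and divide them into $m$ groups of size $m$. Let $\hat f_i$ be the median of the group means of the responses. This pilot has error much larger than $n^{-\alpha}$, so we correct it using the other observations in the block:
$$\hat T_i(s)=\sum_{j=0}^K\frac1{j!}\,g^{(j)}\Big(\frac{Y_i-\hat f_i}s\Big)\,\mathsf e_j\bigg(\Big(\frac{\hat f_i-Y_l}s\Big)_{l\in N_i}\bigg),\qquad\hat T(s)=\frac1n\sum_i\hat T_i(s).$$
Each neighbor enters linearly. Its unknown variance therefore does not affect the conditional expectation of $\hat T_i(s)$.

**Proposition 3.4.** For each $\eta\in(0,1)$ there is $C_\eta$ such that, uniformly over $f\in\mathcal H_\alpha$ and $V\in[\kappa^{-1},\kappa]^n$,
$$\mathbb P\Big\{\sup_{s\in I}|\hat T(s)-T(s)|>C_\eta n^{-1/2}\Big\}\le\eta/2.$$

The proof is in Appendix B. By Propositions 3.3 and 3.4, the test that rejects when
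$$\min_{s\in I}\hat T(s)>C_\eta'\big(n^{-1/2}+n^{-\rho\alpha}\big)$$
has risk at most $\eta$ once $C_\eta'$ is large and $\varepsilon^2$ is a sufficiently large multiple of the cutoff. Take $\rho=r$ if $r<\infty$, and any integer $\rho\ge\max(2,1/(2\alpha))$ otherwise. This proves Theorem 3.1(i). The same choice with $r_0$ in place of $r$, and $\kappa_1=e^A$, proves the upper bound in (iv).

### 3.3 Lower bound

**Proposition 3.5.** If the noise is regular and $\kappa>1$, then $\varepsilon_*^2\gtrsim n^{-1/2}$.

**Proposition 3.6.** Suppose the noise is regular and has a relation of weight $\rho$ with $\operatorname{supp}\nu\subset(-\frac12\log\kappa,\frac12\log\kappa)$. Put $h_n=n^{-\alpha}$ if the noise is smooth, and $h_n=n^{-\alpha}/\log n$ otherwise. Then
$$\varepsilon_*^2\gtrsim\min\big(h_n^\rho,\ n^{-1/4}h_n^{\rho/2}\big).$$
If the relation is tame, then $\varepsilon_*^2\gtrsim h_n^\rho$.

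Applied with $\rho=r$ or $\rho=r_0$, these propositions complete the proof of Theorem 3.1. Note that a relation with $\nu=\delta_0$ is tame and meets the support condition for every $\kappa>1$.

The proofs are in Appendix C. The log-scale in the alternative is obtained, roughly, by running the Lévy process generated by $\Lambda$ for a short exponential time. Equation (5) then prescribes a reweighting of the mean that cancels the effect on the data.

Uniform noise has a direct construction.

**Proposition 3.7.** For uniform noise and every $\kappa>1$, we have $\varepsilon_*^2\asymp n^{-1/2}+n^{-2\alpha}$.

The lower bound $n^{-2\alpha}$ comes from the identity
$$\mathbf 1_{[-1+h,\,1+h]}+\mathbf 1_{[-1-h,\,1-h]}=\mathbf 1_{[-1-h,\,1+h]}+\mathbf 1_{[-1+h,\,1-h]},\qquad 0<h<1. \tag{7}$$
The left side is a location mixture and the right side is a scale mixture.

**Remark 1.** The slow rate for uniform and Student noise also holds in the parameter space of [8], where variances may vanish. The lower bounds transfer by inclusion. For the upper bound, suppose $\mathbb E\xi^3=0$ and $\mathbb E\xi^8<\infty$. Then
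$$\mathbb E\prod_{l=1}^4(Y_i-Y_{i+l})=V_i^2\,\mathbb E\xi^4+O(n^{-2\alpha}),\qquad\mathbb E\prod_{l=1}^2(Y_i-Y_{i+l})=V_i+O(n^{-2\alpha}).$$
The averages of these products have variance $O(1/n)$, so they yield an estimate of $\operatorname{het}(V)$ with error $O_{\mathbb P}(n^{-1/2}+n^{-2\alpha})$. This covers uniform noise and $t_m$ noise with $m>8$.

## 4 Adaptation

Suppose it is known only that $\alpha\ge\alpha_0$. If $r=\infty$, the test built for $\alpha_0$ attains $n^{-1/2}$ for all such $\alpha$. If $r=2$, the rate depends on $\alpha$, and (5) reads $\Lambda F=P_2e^{2u}\partial_\mu^2F$. For $\nu=\delta_0$ this equation is elliptic when $P_2<0$ and hyperbolic when $P_2>0$. This sign decides whether adaptation is possible.

**Theorem 4.1.** Suppose $r=2$. Fix a relation of weight two, $\alpha_0\in(0,\frac14)$ and $\eta\in(0,1)$.

(i) Let $P_2<0$. There is a single test whose Type I error over $\mathcal H_{\alpha_0}$ is at most $\eta/2$, and whose Type II error is at most $\eta/2$ whenever $\alpha\in[\alpha_0,1)$, $f\in\mathcal H_\alpha$ and $\operatorname{het}(V)\ge C(n^{-1/2}+n^{-2\alpha})$. The constant $C$ does not depend on $\alpha$.

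(ii) Let $P_2>0$, and let $\kappa$ be sufficiently large depending on $\alpha_0$ and the noise. For some $c>0$, every test of
$$\operatorname{het}(V)=0,\ f\in\mathcal H_{\alpha_0}\qquad\text{against}\qquad\operatorname{het}(V)\ge c\,n^{-2\alpha_0}/\log^2n,\ f\equiv0$$
has risk at least $1-\eta$.

In case (i), a rough mean can only lower the proxy under the null, so the cutoff need not depend on $\alpha$. In case (ii), smoothness in the alternative brings no polynomial gain, as [8] found for Gaussian noise. Student and uniform noise thus share a minimax rate, but only the former permits adaptation. The proof is in Appendix D.

## 5 Discussion

When $\kappa$ is large and no relation of least weight is tame, we have located the threshold $1/(2r)$ but have only bracketed the rate below it. Up to logarithms, it lies between $n^{-1/4-r\alpha/2}$ and $n^{-r\alpha}$. We have also not treated adaptation for non-Gaussian noise with $3\le r<\infty$.

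The test in Section 3 uses the lower bound on the variances, and we do not claim that its rates survive without that bound. For Laplace noise, the identity $\varphi(0\cdot t)=(1+t^2/2)\varphi(t)$ is formally a relation with a jump to $u=-\infty$. This suggests that vanishing variances change the answer.

Finally, the function $g$ comes from a separation argument, and we have not tracked its size. The constants cannot be uniform in the noise: the $t_m$ laws have index two and converge to the Gaussian law, which has index four. It would be interesting to describe this transition when $m$ grows with $n$.

---

# Supplement

## A The index

Rescaling $\xi$ does not change the index, so we normalize as convenient. Suppose $\mathbb Ee^{z\xi}=\sum_kc_kz^k$ near zero. Comparing Taylor coefficients in (4) gives, for large $k$,
$$\psi_\nu(k)\,c_k=\sum_j\big(P_j+(k-j)Q_j\big)c_{k-j},\qquad\psi_\nu(k)=\int\frac{e^{kv}-1-kv}{v^2}\,\nu(dv). \tag{8}$$
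The function $\psi_\nu$ is strictly convex, since $\psi_\nu''(k)=\int e^{kv}\nu(dv)$.

*Proof of Proposition 2.1.*

**(i)** As $t\to0$, both $\theta\varphi(t)$ and the left side of (4) are $O(t^2)$. Hence $P_0=P_1=0$ in every relation. It remains to exclude a relation with $P=0$ and $Q$ equal to a constant $b$.

Put $H(u)=1-\operatorname{Re}\varphi(e^u)$. Such a relation gives $\int H''(u+x)\,k(dx)=bH'(u)$, where $k$ is the image of $(1-y)\,dy\,\nu(dv)$ on $[0,1]\times\mathbb R$ under $(y,v)\mapsto yv$. The functions $H,H',H''$ are $O(e^{2u})$ as $u\to-\infty$. Integrating twice,
$$\int H(u+x)\,k(dx)=b\int_{-\infty}^uH.$$
The left side is bounded, and it is positive for very negative $u$. So $b>0$ and $\int_{\mathbb R}H<\infty$. But $\int_{\mathbb R}H=\mathbb E\int_0^\infty(1-\cos t\xi)\,dt/t=\infty$.

**(ii)** For Student noise, $\varphi(t)$ is proportional to $x^{m/2}K_{m/2}(x)$ with $x=\sqrt{m-2}\,|t|$. Bessel's equation gives
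$$\theta^2\varphi=-(m-2)(it)^2\varphi+m\,\theta\varphi.$$
For uniform noise, $\varphi(t)=\sin(\sqrt3t)/(\sqrt3t)$ and $\theta^2\varphi=3(it)^2\varphi-\theta\varphi$. Both are relations of weight two with $\nu=\delta_0$, and (i) shows that they are minimal.

**(iii)** For Laplace noise, take $c_k=1$ for even $k$ and $c_k=0$ for odd $k$. Then (8) makes $\psi_\nu$ affine on the large even integers, contradicting strict convexity.

For Gaussian and logistic noise, take $\varphi(t)=e^{-t^2/2}$ and $\varphi(t)=t/\sinh t$. In both cases $\varphi$ is positive and decreasing on $(0,\infty)$, and $\theta^2\varphi>0$ for large $t$. Thus $D_v(t)\ge0$ for all $v\in\operatorname{supp}\nu$ when $t$ is large. Moreover, $\theta\varphi/\varphi$ is polynomially bounded, while $\varphi(e^{-a}t)/\varphi(t)$ grows faster than every power of $t$ for each $a>0$. Dividing (4) by $\varphi(t)$ and letting $t\to\infty$ gives $\nu((-\infty,-a])=0$. So $\nu$ lives on $[0,\infty)$, and $\psi_\nu(k)\ge k^2/2$ for $k\ge0$.

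In the logistic case, $c_k\sim2\pi^{-k}$ along even $k$. Then (8) gives $\psi_\nu(k)=O(k)$ along even $k$, a contradiction.

In the Gaussian case, (8) bounds $\psi_\nu$ by a polynomial along even $k$, which forces $\nu=\delta_0$. The relation becomes $z^4/2+z^2=P(z)+z^2Q(z)$, whose least weight is four.

**(iv)** Apply (5) at $(\mu,u)=(0,0)$ to nonnegative $g\in C_c^\infty$ that vanish near the atoms. A countable family of such $g$ shows that, for $\nu$-almost every $v$, multiplication by $e^v$ maps the set of atoms into itself. A finite set with a nonzero element allows only $v=0$. Hence $\nu=\delta_0$.

The derivatives of $g$ at the atoms can be prescribed freely. Comparing the coefficients of $g''(x)$ in (5) gives $x^2/2=P_2+Q_1x$ at every atom $x$. So there are at most two atoms.

Now consider the laws that have a relation whose support, degrees and coefficients are bounded by an integer $N$. Convergence in $W_2$ implies locally uniform convergence of $\varphi,\varphi',\varphi''$. Passing to a convergent subsequence of $(\nu,P,Q)$ shows that this set of laws is closed. It misses the dense set of finitely supported laws with at least three atoms, so it is nowhere dense. Take the union over $N$.

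**(v)** Put $R(z)=(1-z)(1+z/(d-1))^{d-1}$. The variable $\xi=\sum_k2^{-k}\zeta_k$ has mean zero and moment generating function $\prod_{k\ge0}R(2^{-k}z)^{-1}$. Hence $\varphi(t/2)=R(it)\varphi(t)$. This is a relation of weight $d$ with $\nu=\delta_{-\log2}$ and constant $Q$.

Let $(\nu,P,Q)$ be any relation. The only pole of the moment generating function in $|z|<2$ is a simple pole at $1$. So $c_k=c_\infty+O(b^k)$ for every $b\in(\frac12,1)$, with $c_\infty\neq0$. By (8), $\psi_\nu(k)$ is affine in $k$ up to $O(kb^k)$. Taking second differences gives
$$\int e^{kv}\Big(\frac{e^v-1}v\Big)^2\nu(dv)=O(kb^k).$$
Therefore $\operatorname{supp}\nu\subset(-\infty,-\log2]$.

Let $z_1,\dots,z_d$ be the roots of $R$, and let $y_k=2^{-k}t$. As $t\to\infty$,
$$\frac{\theta\varphi(t)}{\varphi(t)}=-\sum_{k\ge0}\sum_{j=1}^d\frac{y_k^2-iy_kz_j}{y_k^2+z_j^2}=-d\log_2t+O(1).$$
Let $v_0=\min\operatorname{supp}\nu$. Integration gives, for $v\in[v_0,0]$,
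$$\varphi(e^vt)/\varphi(t)=t^{d|v|/\log2}\,e^{\beta_t(v)},$$
where the complex functions $\beta_t$ are bounded and Lipschitz uniformly in large $t$. For small $a>0$, the imaginary part of $\beta_t$ varies by less than one on $[v_0,v_0+2a]$. Since $\nu([v_0,v_0+a])>0$ and $|v_0|\ge\log2$, taking $a$ small gives
$$\Big|\int\frac{\varphi(e^vt)}{\varphi(t)}\frac{\nu(dv)}{v^2}\Big|\ge c\,t^{d(|v_0|-a)/\log2}-C\,t^{d(|v_0|-2a)/\log2}\gtrsim t^{d-1/2}.$$
By (4), the left side is $O(t^{\deg P}+t^{\deg Q}\log t)$. The weight is therefore at least $d$.

The law of $\xi$ is a convolution of infinitely many densities of bounded variation, so it is smooth. It also has two independent summands with asymmetric Laplace densities. Let $S_1,S_2$ be their location scores $-p'/p$, which are bounded. Since
$$x^2g''+xg'=(x^2g)''-3(xg)'+g,$$
integration by parts in these two summands gives regularity with $S(\xi)=\mathbb E[\xi^2S_1S_2-3\xi S_1+1\mid\xi]$. ∎

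## B Upper bound

*Proof of Proposition 3.4.* It suffices to treat the sum over odd $i$, since the even sum is symmetric.

**The pilot.** Each group mean has bias $O(n^{-\alpha/2})$. By Chebyshev's inequality, it lies within $2\sqrt{\kappa/m}$ of its expectation with probability at least $3/4$. Hoeffding's inequality and a union bound give
$$\max_{i\text{ odd}}|\hat f_i-f(x_i)|\lesssim n^{-\alpha/8}$$
with probability at least $1-ne^{-m/8}$. This event depends only on the even observations. We condition on those observations and assume that it holds.

**Bias.** Put $\mu_i=(f(x_i)-\hat f_i)/s$. By independence and multilinearity,
$$\mathbb E\hat T_i(s)=\sum_{j=0}^K\frac{\partial_\mu^jF(\mu_i,u_i)}{j!}\,\mathsf e_j(d_i-\mu_i\mathbf 1).$$
Expanding the products gives the binomial formula for polar forms [11],
$$\mathsf e_j(d-\mu\mathbf 1)=\sum_{k\le j}\binom jk(-\mu)^{j-k}\mathsf e_k(d).$$
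Thus
$$\mathbb E\hat T_i(s)=\sum_{k=0}^K\frac{\mathsf e_k(d_i)}{k!}\sum_{j=k}^K\partial_\mu^jF(\mu_i,u_i)\frac{(-\mu_i)^{j-k}}{(j-k)!}.$$
All derivatives of $g$ are bounded. By Taylor's theorem, the inner sum is $F_k(u_i)+O(|\mu_i|^{K+1-k})$. Since $|\mathsf e_k(d_i)|\lesssim n^{-k\alpha}$, the expectation differs from the $i$th summand of $T(s)$ by $O(n^{-\alpha(K+1)/8})=O(n^{-1/2})$, uniformly in $s$.

**Variance.** Both $\hat T_i(s)$ and its derivative in $s$ are finite sums of bounded functions times products of distinct variables $Y_l-\hat f_i$ from the block of $i$. These variables are independent and have bounded second moments. So $\hat T_i(s)$ and its derivative have a common envelope with bounded second moment.

Different blocks are conditionally independent. The process $B(s)=\frac1n\sum_{i\text{ odd}}(\hat T_i(s)-\mathbb E\hat T_i(s))$ therefore satisfies $\mathbb E[B(s)^2+B'(s)^2]\lesssim1/n$. Since $\sup_IB^2\lesssim\int_I(B^2+B'^2)$, Markov's inequality completes the proof. ∎

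## C Lower bounds

For a law $G$ of $(\mu,u)$, let $\mathbb P_G$ be the law of $\mu+e^u\xi$, with $\xi$ independent of $(\mu,u)$.

**Lemma C.1.** Let $G_0,G_1$ be supported on $\{|\mu|\le\frac M2n^{-\alpha},\ |u|\le\frac12\log\kappa\}$. Suppose $u=0$ under $G_0$ and $\operatorname{Var}_{G_1}(u)\gtrsim\Delta$, where $n\Delta\to\infty$. Then, for some $c>0$,
$$\mathcal R(c\sqrt\Delta)\ge1-d_{TV}\big(\mathbb P_{G_0}^{\otimes n},\mathbb P_{G_1}^{\otimes n}\big)-o(1).$$

*Proof.* Draw $(\mu_i,u_i)$ independently from $G_0$ or $G_1$, and set $V_i=e^{2u_i}$. Let $f$ interpolate the values $f(x_i)=\mu_i$ linearly and be constant on $[0,1/n]$. Then
$$|f(x)-f(y)|\le Mn^{-\alpha}\min(1,n|x-y|)\le M|x-y|^\alpha,$$
so $f\in\mathcal H_\alpha$. Under $G_0$ the null hypothesis holds.

Under $G_1$, put $v=\operatorname{Var}(V_1)\gtrsim\Delta$. The average of $(V_i-\mathbb EV_1)^2$ has mean $v$ and variance $O(v/n)$, because the $V_i$ are bounded. Also $\mathbb E(\bar V-\mathbb EV_1)^2=v/n$. Hence $\operatorname{het}(V)\ge v/2$ with probability tending to one. The claim follows from the Neyman–Pearson lemma. ∎

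### C.1 Proving the $n^{-1/2}$ bound

*Proof of Proposition 3.5.* For $g\in C_c^\infty$, put $H(u)=\mathbb Eg(e^u\xi)$. Regularity gives $H''(u)=\mathbb E[g(e^u\xi)S(\xi)]$. By (3),
$$\mathbb Eg(\xi)=\mathbb E\big[g(e^{\lambda Z}\xi)(1-\lambda^2S(\xi))\big].$$
So the likelihood ratio of $\xi$ with respect to $e^{\lambda Z}\xi$ is a conditional expectation of $1-\lambda^2S(\xi)$. Hence
$$\chi^2\big(\operatorname{Law}(\xi),\operatorname{Law}(e^{\lambda Z}\xi)\big)\le\lambda^4\,\mathbb ES(\xi)^2. \tag{9}$$

Take $\lambda=c_1n^{-1/4}$. By tensorization of $\chi^2$, the $n$-fold products are within $\eta/2$ in total variation if $c_1=c_1(\eta)$ is small. Apply Lemma C.1 with $\mu=0$ under both priors, and with $u=\lambda Z$ conditioned on $|u|\le\frac12\log\kappa$ under $G_1$. The conditioning removes probability $o(1/n)$. ∎

### C.2 Proving the bound from a relation

*Proof of Proposition 3.6.* By Proposition 3.5, we may assume $\alpha<1/(2\rho)$. Put $h=Mh_n/4$, and set
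$$\lambda=0,\quad\Delta=c_2h^\rho\qquad\text{if the relation is tame},$$
$$\lambda=c_1n^{-1/4},\quad\Delta=c_2\min(h^\rho,\lambda h^{\rho/2})\qquad\text{otherwise}.$$
Here $c_1$ is as in Appendix C.1, and $c_2$ is a small constant chosen in Step 3. In both cases $n\Delta\to\infty$ and $\Delta\lesssim n^{-2\alpha}$.

**Step 1: the log-scale.** Choose $u_0>0$ with $u_0+\max_{v\in\operatorname{supp}\nu}|v|\le\frac12\log\kappa$, and put $\gamma=\alpha u_0/8$. Let $\Pi(dv)=v^{-2}\mathbf 1_{\{|v|>\gamma\}}\nu(dv)$, a finite measure with mass $\|\Pi\|$. Write
$$\Lambda H(u)=\Lambda_\gamma H(u)+\int\big(H(u+v)-H(u)\big)\,\Pi(dv).$$
Then $\Lambda_\gamma$ generates a Lévy process $L$ with $L_0=0$. Its jumps are bounded by $\gamma$, its Gaussian variance is $\nu(\{0\})$, and $\operatorname{Var}L_1=\nu([-\gamma,\gamma])$. Let $\tau$ be an independent exponential variable with mean $\Delta$, and put $U=\lambda Z+L_\tau$.

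The exponent $\psi(z)=\log\mathbb Ee^{zL_1}$ satisfies $|\psi(z)|\lesssim|z|+z^2e^{\gamma|z|}$. At $z=\pm(4/u_0)\log n$ we have $e^{\gamma|z|}=n^{\alpha/2}$, so
$$\mathbb Ee^{zU}=(1-\lambda^2z^2)^{-1}(1-\Delta\psi(z))^{-1}\to1.$$
Consequently, for every fixed $C$,
$$\mathbb E\big[e^{C|U|}\mathbf 1_{\{|U|>u_0\}}\big]=O(n^{-4}). \tag{10}$$

Let $H$ be twice continuously differentiable, with $H,H',H''$ growing at most at a fixed exponential rate. Dynkin's formula, integrated against the law of $\tau$, gives
$$\mathbb EH(\lambda Z)=\mathbb E\big[H(U)-\Delta\,\Lambda_\gamma H(U)\big]. \tag{11}$$

If $Q$ is not constant, we also need a bounded variable $W$, a function of $(Z,L_\tau)$, such that
$$\mathbb EH'(U)=\mathbb E[H(U)W]. \tag{12}$$
If $\lambda>0$, take $W=\operatorname{sign}(Z)/\lambda$. If $\lambda=0$, tameness gives $\nu(\{0\})>0$. We then take $W=-w'(U)/w(U)$, where $w$ is the density of $L_\tau$, and Lemma E.1 gives $|W|\lesssim\Delta^{-1/2}$. If $Q$ is constant, set $W=0$. In every case, the choice of $\Delta$ gives
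$$\Delta\sum_{j\ge1}h^{-j}\big(|P_j|+|Q_j|(|W|+j)\big)\le C\sqrt{c_2}, \tag{13}$$
with $C$ independent of $c_2\le1$.

**Step 2: the mean.** We choose an independent variable $X$ and bounded functions $q_1,\dots,q_\rho$ such that, for smooth $\Phi$ with bounded derivatives,
$$h^j\,\mathbb E\Phi^{(j)}(hX)=\mathbb E[\Phi(hX)q_j(X)]+\text{error}. \tag{14}$$

If the noise is not smooth, let $X$ have density $\chi(x)=1/(\pi\cosh x)$, and let $q_j=(-1)^j\chi^{(j)}/\chi$. These are polynomials in $\tanh x$, and the error is zero.

If the noise is smooth, let $X$ be uniform on $[-1,1]$, and fix an integer $N\ge\max(\rho,2/\alpha)$. By the Riesz representation theorem, there is a polynomial $q_j$ with $\mathbb E[\Phi(X)q_j(X)]=\mathbb E\Phi^{(j)}(X)$ for every polynomial $\Phi$ of degree at most $N$. Taylor's theorem bounds the error in (14) by $Ch^{N+1}\|\Phi^{(N+1)}\|_\infty$.

**Step 3: the cancellation.** Let $g\in C_c^\infty$ with $\|g\|_\infty\le1$, and let $F(\mu,u)=\mathbb Eg(\mu+e^u\xi)$. By (5), and by (12) applied to $e^{ju}\partial_\mu^jF$,
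$$\mathbb E\,\Lambda F(hX,U)=\sum_{j\ge1}\mathbb E\Big[e^{jU}\big(P_j+Q_j(W-j)\big)\,\partial_\mu^jF(hX,U)\Big].$$
Apply (14) conditionally on $(U,W)$ and substitute in (11). This gives
$$\mathbb EF(hX,\lambda Z)=\mathbb E[F(hX,U)\,\omega]+\Delta\int\mathbb EF(hX,U+v)\,\Pi(dv)+O(n^{-2}), \tag{15}$$
where
$$\omega=1-\Delta\|\Pi\|-\Delta\sum_{j\ge1}h^{-j}q_j(X)\,e^{jU}\big(P_j+Q_j(W-j)\big).$$

The remainder in (15) arises only for smooth noise. If $p$ is the noise density, then
$$|\partial_\mu^{N+1}F(\mu,u)|\le e^{-(N+1)u}\|p^{(N+1)}\|_1.$$
By (10) and (13), the remainder is $O(h^{N+1})=O(n^{-2})$, uniformly in $g$.

By (13), $|\omega-1|\le\Delta\|\Pi\|+C\sqrt{c_2}\,e^{\rho|U|}$. Choose $c_2$ so that $\omega\ge\frac12$ on the event
$$\mathcal E=\{|U|\le u_0,\ |X|\le2\log n\}.$$
By (10) and the independence of $X$ and $U$,
$$\mathbb E\big[(1+|\omega|+U^2)\mathbf 1_{\mathcal E^c}\big]=O(n^{-2}). \tag{16}$$

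**Step 4: the priors.** Define a nonnegative measure $\tilde G_1$ by
$$\int\Phi\,d\tilde G_1=\mathbb E[\Phi(hX,U)\,\omega\mathbf 1_{\mathcal E}]+\Delta\int\mathbb E[\Phi(hX,U+v)\mathbf 1_{\mathcal E}]\,\Pi(dv).$$
Take the supremum over $g$ in (15) and use (16). The mixture induced by $\tilde G_1$ is then within $O(n^{-2})$ of the law of $hX+e^{\lambda Z}\xi$ in total variation norm. In particular, $\tilde G_1$ has mass $1+O(n^{-2})$, and its normalization $G_1$ satisfies the same bound.

Let $G_0$ be the law of $(hX,0)$ conditioned on $|X|\le2\log n$. Then $\mathbb P_{G_0}$ is within $O(n^{-2})$ of the law of $hX+\xi$. Adding the independent variable $hX$ cannot increase the divergence in (9). Therefore
$$d_{TV}\big(\mathbb P_{G_0}^{\otimes n},\mathbb P_{G_1}^{\otimes n}\big)\le\eta/2+O(1/n).$$

Both priors have the support required in Lemma C.1. To bound the variance, let $J$ be independent with law $(1-\Delta\|\Pi\|)\delta_0+\Delta\Pi$. The measure $\tilde G_1$ dominates half the law of $(hX,U+J)$ restricted to $\mathcal E$. Moreover,
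$$\operatorname{Var}(U+J)\ge\Delta\,\nu([-\gamma,\gamma])+\Delta\,\nu(|v|>\gamma)-O(\Delta^2)=\Delta-O(\Delta^2).$$
By (16), $\int(u-x)^2\,d\tilde G_1\ge\Delta/2-O(\Delta^2+n^{-2})$ for all $|x|\le\frac12\log\kappa$. Hence $\operatorname{Var}_{G_1}(u)\gtrsim\Delta$, and Lemma C.1 completes the proof. ∎

### C.3 Uniform noise

*Proof of Proposition 3.7.* The upper bound is Theorem 3.1(i).

For the term $n^{-2\alpha}$, we may assume $\alpha<1/4$. Put $h=Mn^{-\alpha}/4$. Under $G_0$, let $u=0$ and $\mu=\pm\sqrt3h$ with equal probabilities. Under $G_1$, let $\mu=0$ and $e^u=1\pm h$ with probabilities $(1\pm h)/2$. By (7), $\mathbb P_{G_0}=\mathbb P_{G_1}$, and $\operatorname{Var}_{G_1}(u)\asymp h^2$.

For the term $n^{-1/2}$, let $\mu=0$ under both priors. Under $G_1$, let $e^u=\kappa^{-1/2}$ with probability $cn^{-1/2}$ and $e^u=1$ otherwise. Then $\chi^2(\mathbb P_{G_1},\mathbb P_{G_0})=c^2(\sqrt\kappa-1)/n$ and $\operatorname{Var}_{G_1}(u)\asymp n^{-1/2}$. Lemma C.1 applies to both constructions, with $c$ small in the second. ∎

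## D Adaptation

*Proof of Theorem 4.1(i).* Take $g$ from Proposition 3.2 with $\rho=2$, choosing $A\ge\log\kappa$ so that $\operatorname{supp}\nu\subset[-A,A]$. Take $K\ge4/\alpha_0$. Evaluating (5) at $(0,0)$ and using (6) gives
$$P_2F_2(0)=\int v^{-2}F_0(v)\,\nu(dv)\ge1.$$
Hence $F_2(0)<0$.

Suppose $V_i=\sigma^2$ for all $i$, and take $s=\sigma$. For a block $B$, let $s_B^2$ be the unbiased sample variance of the numbers $a_i=f(x_i)/\sigma$, $i\in B$. The average of $(a_i-a_k)(a_i-a_l)$ over distinct $i,k,l\in B$ equals $s_B^2$. So $\sum_{i\in B}\mathsf e_2(d_i)=(K+1)s_B^2$. Every coordinate of $d_i$ is $O(s_B)$, and $F_0(0)=F_1(0)=0$. The block therefore contributes
$$\tfrac{K+1}2F_2(0)\,s_B^2+O(s_B^3)$$
to $nT(\sigma)$. This is nonpositive for large $n$, because $s_B\lesssim n^{-\alpha_0}$.

Reject when $\min_{s\in I}\hat T(s)>C_\eta n^{-1/2}$, where $C_\eta$ comes from Proposition 3.4 for the class $\mathcal H_{\alpha_0}$. The Type I error is at most $\eta/2$. The Type II bound follows from the same proposition and Proposition 3.3, whose constants are uniform over $\alpha\in[\alpha_0,1)$. ∎

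*Proof of Theorem 4.1(ii).* Put $h=Mn^{-\alpha_0}/(4\log n)$ and $\Delta=h^2/P_2$. For $g\in C_c^\infty$, let $H(u)=\mathbb EF(hZ,u)$. By (5) and (3),
$$\Lambda H(u)=\Delta^{-1}e^{2u}\big(H(u)-F(0,u)\big). \tag{17}$$

Let $L$ now have generator $\Lambda$ and exponent $\psi(z)=\log\mathbb Ee^{zL_1}$. Let $v_*\ge1$ bound its jumps. Put $u_0=2v_*/\alpha_0$, and assume $\log\kappa\ge2(u_0+v_*)$. With $E$ an independent standard exponential variable, define
$$\tau=\inf\Big\{t:\int_0^te^{2L_y}\,dy\ge\Delta E\Big\},\qquad\tau_0=\inf\{t:|L_t|>u_0\},\qquad U=L_{\tau\wedge\tau_0}.$$
Thus $\tau$ is a killing time with rate $\Delta^{-1}e^{2L_t}$. By (17) and the Feynman–Kac formula,
$$H(0)=\mathbb E\big[F(0,U)\mathbf 1_{\{\tau<\tau_0\}}+H(U)\mathbf 1_{\{\tau_0\le\tau\}}\big].$$
So the laws of $hZ+\xi$ and $e^U\xi$ are within $\mathbb P(\tau_0\le\tau)$ in total variation.

We have $\tau\wedge\tau_0\le e^{2u_0}\Delta E$. At $z=(\alpha_0/v_*)\log n$, we have $|\psi(\pm z)|\lesssim n^{\alpha_0}\log^2n$, which is less than $e^{-2u_0}/\Delta$. Optional stopping of $\exp(\pm zL_t-t\psi(\pm z))$ gives
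$$\mathbb P(\tau_0\le\tau)\le\mathbb E\exp(-e^{-2u_0}\tau_0/\Delta)\le2e^{-zu_0}=2n^{-2}.$$

Before $\tau_0$ the killing rate is at most $e^{2u_0}/\Delta$. Hence
$$\mathbb E(\tau\wedge\tau_0)\ge e^{-2u_0}\Delta\,\mathbb P(\tau<\tau_0)\gtrsim\Delta.$$
Also $\mathbb E(\tau\wedge\tau_0)^2\lesssim\Delta^2$. By Wald's identities, $U-(\tau\wedge\tau_0)\,\mathbb EL_1$ has mean zero and variance $\mathbb E(\tau\wedge\tau_0)$. It follows that $\operatorname{Var}U\gtrsim\Delta$.

Apply the proof of Lemma C.1 with $G_0$ the law of $(hZ,0)$ conditioned on $|Z|\le2\log n$, and $G_1$ the law of $(0,U)$. Under $G_1$ the mean function is identically zero. ∎

## E Auxiliary results

The first step of the next proof is the standard hitting argument for resolvent densities; see [1, Chapter II].

**Lemma E.1.** Let $L$ be a Lévy process with finite variance and Gaussian variance $a>0$. Let $\tau$ be an independent exponential variable with mean $\Delta\le1$. Then $L_\tau$ has a positive density $w$, and $\log w$ is Lipschitz with constant $C\Delta^{-1/2}$, where $C$ depends only on $L$.

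*Proof.* The characteristic function of $L_\tau$ has modulus at most $(1+a\Delta z^2/2)^{-1}$. So $L_\tau$ has a bounded continuous density $w$.

Fix $x$, and let $\tau_b$ be the first entrance time of $L$ into $[x-b,x+b]$. The strong Markov property and the memorylessness of $\tau$ give
$$w(x+y)\ge\mathbb E\big[\mathbf 1_{\{\tau_b\le\tau\}}\,w(x+y-L_{\tau_b})\big]$$
for every $y$, with equality at $y=0$. Letting $b\downarrow0$ yields
$$w(x)\le w(0),\qquad w(x+y)\,w(0)\ge w(x)\,w(y). \tag{18}$$

Since $\operatorname{Var}L_\tau\lesssim\Delta$ and $w$ is maximal at zero, Chebyshev's inequality gives $w(0)\gtrsim\Delta^{-1/2}$. By Fourier inversion,
$$w(0)-w(y)\le2w(0)-w(y)-w(-y)\le\frac2{\pi a\Delta}\int_{\mathbb R}\frac{1-\cos yz}{z^2}\,dz=\frac{2|y|}{a\Delta}.$$
Thus $w(y)/w(0)\ge1-C\Delta^{-1/2}|y|$. Apply (18) $k$ times with step $y/k$, and let $k\to\infty$. This gives $w(x+y)\ge w(x)\exp(-C\Delta^{-1/2}|y|)$ for all $x$ and $y$, which proves the lemma. ∎
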